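# PRICES AND THE RANGE OF REASSIGNMENT IN NEARLY BALANCED INEQUALITY CONSTRAINED ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric assignment and multiassignment problems are studied for Poisson persons and objects on a flat torus of dimension $d\ge2$, with squared distance as the cost. The objects have unit intensity, the two intensities differ by $\delta\to0$, and the torus is at least polynomially larger than the length $\delta^{-\max(2/d,1/2)}$. For both problems, the expected marginal cost of a person has magnitude asymptotic to $1/(\pi\delta)$ if $d=2$ and to $c_3\delta^{-1/3}$ if $d=3$. It is at most polylogarithmic in $1/\delta$ if $d\ge4$. For multiassignment, the chain of reassignments caused by one new person has mean squared range asymptotic to $2/(\pi\delta^2)$ if $d=2$ and to $c_3\delta^{-4/3}$ if $d=3$. If $d\ge4$, it is $1/\delta$ up to powers of the logarithm of the problem size. The proofs rest on a uniform approximation of the prices by the solution of a linear obstacle problem.

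**Key words.** assignment problem, multiassignment, equilibrium prices, random matching, obstacle problem

**AMS subject classifications.** primary, 90C27; secondary, 60D05, 49Q22

## 1. Introduction

Suppose that persons and objects are scattered in space, and that each person must be given one object so as to minimize the sum of squared distances. When objects are in excess, we allow each of them at most one person. This is the *asymmetric assignment problem*. When persons are in excess, we require each object to receive at least one person. This is the *multiassignment problem*.

Bertsekas, Castañon, and Tsaknakis [BCT93] gave forward/reverse auction algorithms for both problems, motivated by multitarget tracking. (For multiassignment we have interchanged their names for the two sides.) They remark that an auction started from zero prices works particularly well when the two sides differ greatly in size. This raises two questions about nearly balanced problems. How far from zero are the equilibrium prices? How far does the effect of one additional person travel?

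We answer these questions when the objects and persons are Poisson processes of intensities $1$ and $1\mp\delta$ on a torus of side $L$ and volume $n=L^d$. Throughout the paper, $d\ge2$ and $\varepsilon>0$ are fixed, and
$$\delta\to0,\qquad \xi:=\delta^{-\max(2/d,\,1/2)}\le L^{1-\varepsilon}.\tag{1}$$
In particular, we may let $L\to\infty$ first and $\delta\to0$ afterwards. Let $u(x)$ be the change in optimal cost caused by an extra person at $x$. Let $R(x)$ be the distance from $x$ to the object that gains a person. Our main results are as follows.

| | $\lvert\mathbf Eu(0)\rvert$, both problems | $\mathbf ER(0)^2$, multiassignment |
|---|---|---|
| $d=2$ | $\sim 1/(\pi\delta)$ | $\sim 2/(\pi\delta^2)$ |
| $d=3$ | $\sim c_3\delta^{-1/3}$ | $\sim c_3\delta^{-4/3}$ |
| $d\ge4$ | $\le(\log1/\delta)^C$ | between $\delta^{-1}(\log n)^{-C}$ and $\delta^{-1}(\log 1/\delta)^C$ |

The change at $d=4$ has a heuristic explanation in the manner of Imry and Ma [ImM75]. In a region of side $s$, the surplus $\delta s^d$ dominates the fluctuation $s^{d/2}$ once $s\gg\delta^{-2/d}$. A diffusing path, however, must travel about $\delta^{-1/2}$ to meet a scattered set of density $\delta$. The larger length prevails.

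For the symmetric problem, the order of the optimal cost in the plane was found in [AKT84]. Its leading constant was predicted in [CLPS14] by linearizing the Monge–Ampère equation, and was established in [AST19]; see also [AGGT26]. A quantitative linearization for balanced transport is given in [GHO21], and the relation between partial transport and Monge–Ampère obstacle problems is due to [CaM10].

The effect of excess supply on the order of the matching distance is studied in [AALS21] and [Kan21]. Estimates of the cost to leading order do not determine the prices. Prices are derivatives of the cost with respect to $\delta$, and the relevant term is slowly varying if $d=2$ and of lower order if $d=3$. We know of no earlier determination of the exponents or constants in the table.

In §2, we replace the persons by a continuum and the unit bounds by exponential ones. Related identities for the expected optimal value are due to Xu [Xu26] and to Dütting, Feldman, and Molina (as quoted in [OWS26]). A change of variables based on shortest path trees appears in [Mor26]. Connections of assignment with loop-erased walks and spanning trees are discussed in [CFG21] and [CSS26]. We prove the distributional version that we need.

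In §3, we reduce the price equations to a linear obstacle problem. In §4, we derive the first column of the table, together with a scaling limit for the prices. In §5, we derive the second column from the Brunn–Minkowski inequality. For the asymmetric problem we obtain only the order of the range for $d=2,3$, with the upper bound averaged over $\delta$. Our results concern optimal solutions, and we make no claim about the running time of a particular auction algorithm.

## 2. Equilibrium prices and their distribution

Let $\mathbb T=\mathbb R^d/L\mathbb Z^d$. Functions and measures on $\mathbb T$ are identified with periodic ones on $\mathbb R^d$. Put $\theta=1$ for the asymmetric problem and $\theta=-1$ for multiassignment. The objects $y_j$ and the persons form independent Poisson processes of intensities $1$ and
$$\lambda=1-\theta\delta .$$
Let $F$ be the event that the problem is feasible and remains so when a person is added. Outside $F$ we set $u=R=0$.

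The letter $\ell$ denotes a quantity bounded by $(\log n)^C$. Both $\ell$ and the constant $C$ may change from line to line. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. By (1), $\delta\ge n^{-(1-\varepsilon)/2}$, so $F$ is overwhelming.

**DEFINITION 1.** A price vector $p$ is *admissible* if $\theta p_j\ge0$ for all $j$. Object $j$ is a *root* if $p_j=0$. We write
$$u_p(x)=\min_j\{|x-y_j|^2+p_j\},$$
where the minimum includes all periodic copies of the objects. The *cell* $\Omega_j$ is the convex polytope on which $y_j$ attains the minimum, and $\omega_j(p)$ is its volume.

Give the facet between the cells of $y_j$ and $y_k$ the *conductance* $c_{jk}=\text{area}/|y_j-y_k|$. On $\mathbb T$, the conductances of parallel edges are added. Let
$$(\mathcal Lf)_j=\sum_kc_{jk}(f_k-f_j).$$
Raising $p_k$ moves this facet at speed $1/(2|y_j-y_k|)$. Hence, wherever all cells have positive volume,
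$$\frac{d}{dt}\,\omega(p+tf)\Big|_{t=0}=\tfrac12\mathcal Lf.\tag{2}$$

Almost surely, no nonempty sum of terms $\operatorname{dist}(x_i,y_k)^2-\operatorname{dist}(x_i,y_j)^2$, with $j\ne k$ in each term and with distinct persons $x_i$, is zero. We call this property *genericity*. It implies that the optimal assignment is unique.

On $F$, form a graph on the objects. For each person $x_i$ assigned to $j$ and each $k\ne j$, it has an arc $j\to k$ whose length is the term just displayed. By optimality there is no negative cycle. Let $p_j$ be the length of a shortest path, possibly empty, from $j$ to an object that is allowed to accept another person. We call $p$ the *equilibrium price vector*.

Each person lies in the cell of its object. Optimality also implies that $p$ is admissible, and that every object which does not have exactly one person is a root. These are the complementary slackness conditions.

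Now give a new person $x\in\Omega_j$ the object $j$, and shift persons along the shortest path from $j$. This path, called the *chain* of $j$, ends at a root. Complementary slackness is preserved, so the new assignment is optimal and $u=u_p$.

**PROPOSITION 1.** *Condition on a nonempty set of objects, and let the $\alpha_j$ be independent exponential variables of mean one. On the event $F'=\{\theta(\sum_j\alpha_j-\lambda n)>0\}$ there is almost surely exactly one admissible $p$ satisfying*
$$\sigma_j:=\theta\big(\alpha_j-\lambda\omega_j(p)\big)\ge0,\qquad p_j\sigma_j=0\qquad\forall j.\tag{3}$$
*Its law on $F'$ equals the law of the equilibrium price vector on $F$. Given the equilibrium prices, the chain of any object is distributed as the loop erasure of the random walk with conductances $c_{jk}$, stopped at the roots.*

*Proof.* Let $U$ be the set of nonroots. Join each person to the objects whose cells contain it, and merge all roots into one vertex. By genericity the resulting graph has no cycle. Thus the single person of each $j\in U$ lies in exactly one other cell $\Omega_{f(j)}$, and the arcs $j\to f(j)$ form a forest directed to the roots.

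If $\theta=1$, there are no other persons. If $\theta=-1$, the other persons lie in root cells, with at least one in each. Conversely, by complementary slackness, any configuration of this form with $p$ admissible has equilibrium prices $p$ and forest $f$.

The position of the person of $j$ determines $p_j-p_{f(j)}$, through a function whose gradient has norm $2|y_j-y_{f(j)}|$. The map from $p_U$ to these differences has determinant $\pm1$. The Mecke formula [LaP17] and the coarea formula therefore give $(U,f,p_U)$ the density
$$\prod_{j\in U}\frac\lambda2\,c_{jf(j)}\,e^{-\lambda\omega_j}\ \prod_{j\notin U}\Pr\{\theta(\alpha_j-\lambda\omega_j)\ge0\}.\tag{4}$$
Given $p$, the forest thus has weight $\prod_j c_{jf(j)}$. The last assertion is then Wilson's theorem [Wil96].

By the matrix-tree theorem and (2), the sum over $f$ of $\prod_{j\in U}(\lambda/2)c_{jf(j)}$ is the absolute Jacobian of $p_U\mapsto\lambda\omega_U$. By the area formula, the sum of (4) over $f$, integrated over a set of prices, is the expected number of solutions of (3) in that set. Solutions without a root require $\sum\alpha_j=\lambda n$, which has probability zero.

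The expected total number of solutions is therefore $\Pr(F)$. This equals $\Pr(F')$ by the relation between the Poisson and gamma distributions. On $F'$ there is at least one solution, because the concave function
$$\lambda\int_{\mathbb T}u_p-\sum_j\alpha_jp_j\tag{5}$$
tends to $-\infty$ as an admissible $p$ tends to infinity, and its maximizers satisfy (3). Hence there is almost surely exactly one, and the laws agree. □

We use (3) as the model for the prices from now on. All its cells have positive volume, since for $\theta=1$ a root cell contains the Voronoi cell, and in the other cases $\lambda\omega_j\ge\alpha_j$. Consequently $|p_j|$, $|u|$, and $R^2$ are always $O(L^2)$, and complements of overwhelming events do not affect their expectations.

## 3. Reduction to an obstacle problem

**DEFINITION 2.** Let $\gamma$ be continuous on $\mathbb R^d$, with $\gamma(x)=o(|x|^2)$ at infinity. For $\delta>0$, $V_\delta[\gamma]$ is the least continuous function $v\ge0$ satisfying $\Delta(v-\gamma)\le2\delta$ in the sense of distributions.

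This is the classical problem of the least superharmonic majorant; see [KiS80] and [Caf98]. The solution is periodic if $\gamma$ is periodic, and it is unchanged when an affine function is added to $\gamma$. It is nonincreasing and convex in $\delta$. Using the competitor $\gamma+\delta|x|^2/d+\text{const}$, and by a change of scale, we have
$$V_\delta[\gamma](0)\le\sup_y\{\gamma(0)-\gamma(y)-\delta|y|^2/d\},\qquad V_\delta[\gamma](sx)=\delta s^2\,V_1\!\left[\frac{\gamma(s\,\cdot)}{\delta s^2}\right]\!(x).\tag{6}$$

If $|\gamma-\gamma'|\le t(1+|x|^2)$, the competitor $V_\delta[\gamma]+\gamma'-\gamma+t(1+|x|^2)$ gives
$$V_{\delta+dt}[\gamma']\le V_\delta[\gamma]+2t(1+|x|^2).$$
Together with convexity in $\delta$, this shows that $V$ is jointly continuous in $\delta$ and $\gamma$. Here $\gamma$ carries the norm $\|\gamma\|_*=\sup|\gamma(x)|/(1+|x|^2)$, and $V$ carries locally uniform convergence.

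Fix a smooth radial probability density $\chi$ supported in the unit ball, and let $\chi_s=s^{-d}\chi(\cdot/s)$. Let $G$ be the mean-zero function on $\mathbb T$ whose Laplacian is the unit mass at the origin minus $1/n$. Let $\nu$ be the measure with mass $\alpha_j$ at $y_j$, and put
$$\rho=\nu(\mathbb T)/n,\qquad \delta^*=\theta(\rho-\lambda),\qquad g=2\,G*\chi*\nu .$$
Thus $\Delta g=2(\nu*\chi-\rho)$. The next result is deterministic.

**PROPOSITION 2.** *There are $\delta_0>0$ and $C$, depending only on $d$, with the following property. Suppose that $L\ge2$, $|\lambda-1|\le\delta_0$, $|\rho-1|\le\delta_0$, $\delta^*>0$, and $|\nabla g|\le A$, where $1\le A\le L$. Then, for any admissible solution of (3), every cell lies within distance $CA$ of its object, and*
$$\sup\big|\lambda\theta u-V_{\delta^*}[\theta g]\big|\le CA^2\log L.\tag{7}$$

*Proof.* Put $T(x)=y_j$ on $\Omega_j$. Let $D(x)=T(x)-x=-\nabla u(x)/2$ and $\eta=\max\{A,\sup|D|\}$. We will prove the following in turn:

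(a) Inequality (7) holds with $\eta$ in place of $A$, and
$$|u(x+h)-u(x)|\le C\eta^2\log(2+|h|/\eta)+CA|h|.\tag{8}$$

(b) $\eta\le CA$.

For (a), let $\sigma$ be the measure with mass $\sigma_j$ at $y_j$. The map $T$ sends $\lambda\,dx$ to $\nu-\theta\sigma$. Expanding a test function at $x+D(x)$ by Taylor's formula, we obtain
$$\nu-\theta\sigma-\lambda=\frac\lambda2\Delta u+\lambda\sum_{a,b}\partial_a\partial_bM_{ab}.$$
Here $M$ is the integral over $t\in[0,1]$ of $(1-t)$ times the image of $D\otimes D\,dx$ under $x\mapsto x+tD(x)$. Its total variation on any ball of radius $\eta$ is at most $C\eta^{d+2}$.

Let a bar denote convolution with $\chi*\chi_\eta*\chi_\eta$, and put $w=-2\lambda\sum\partial_a\partial_bG*\bar M_{ab}$. The function $M*\chi*\chi_\eta$ is bounded by $C\eta^2$. The kernel $\nabla^2G*\chi_\eta$ is bounded by $C(\eta+|x|)^{-d}$, and its gradient by $C(\eta+|x|)^{-d-1}$. Therefore
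$$|w|\le C\eta^2\log L,\qquad |w(x+h)-w(x)|\le C\eta^2\log(2+|h|/\eta).\tag{9}$$

Define $z=\theta(\lambda\bar u-g*\chi_\eta*\chi_\eta-w)$ and $\psi=\theta(g+w)$. Since $u$ and $g$ are $2\eta$-Lipschitz,
$$\Delta z=2\delta^*-2\bar\sigma,\qquad z+\psi=\lambda\theta u+O(\eta^2).$$
Admissibility gives $\theta u\ge-\eta^2$, and $|u|\le C\eta^2$ within distance $3\eta$ of a root. Hence
$$z+\psi\ge-C\eta^2\ \text{ everywhere},\qquad z+\psi\le C\eta^2\ \text{ on }\operatorname{supp}\bar\sigma.\tag{10}$$

The support of $\bar\sigma$ is nonempty because $\delta^*>0$. By the maximum principle, a continuous periodic $Z$ with $\Delta Z\le2\delta^*$ that dominates $z$ on this support dominates it everywhere. By (10), this applies to
$$Z=z(\cdot+h)+C\eta^2+\sup|\psi(\cdot+h)-\psi|,$$
and (8) follows from (9).

It also applies to $Z=V_{\delta^*}[\theta g]-\theta g+C\eta^2\log L$, which gives one side of (7). For the other side, $z+\theta g+C\eta^2\log L$ is a competitor in Definition 2. This proves (a).

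If (b) fails for every choice of $\delta_0$ and $C$, there is a sequence of instances with $\lambda,\rho\to1$ and $\eta/A\to\infty$. Define
$$q(y)=\sup_x\{u(x)-|x-y|^2\}.$$
This function is $2\eta$-Lipschitz, and
$$u\le q\le u+\eta^2,\qquad q(y_j)=p_j,\qquad u(x)=\min_y\{q(y)+|x-y|^2\}.$$

We also have $\theta q\ge-CA^2$. For $\theta=1$ this is clear. For $\theta=-1$, the divergence theorem and $|\nabla g|\le A$ show that every ball of radius $CA$ contains an object, so that $q\le\sup u\le CA^2$.

Choose $x\in\Omega_j$ with $|x-y_j|=\eta$, and place the origin at the midpoint of $x$ and $y_j$. Then $q(0)\ge p_j+3\eta^2/4$ and $u(0)\le p_j+\eta^2/4$. Subtract $q(0)$ from both functions, divide lengths by $\eta$ and values by $\eta^2$, and pass to a locally uniformly convergent subsequence. Keeping the same names for the limits, we have from (8)
$$q(0)=0,\qquad u(0)\le-\tfrac12,\qquad|u(x)|\le C\log(2+|x|).\tag{11}$$

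The functions $\Phi=(|x|^2-u)/2$ and $\Psi=(|y|^2+q)/2$ are convex conjugates. The rescaled maps converge almost everywhere to $T=\nabla\Phi$, and $|T(x)-x|\le1$. Since $A/\eta\to0$, the equation for $\Delta g$ shows that the rescaled measures $\nu$ converge vaguely to Lebesgue measure. Thus $T$ sends $dx$ to $dy-\theta\sigma$, where $\sigma\ge0$ is carried by the global minimizers of $\theta q$.

If $\theta=-1$, then $\sigma=0$. Indeed, if $T(x)$ maximizes $q$, then
$$u(x)\le q(x)\le q(T(x))=u(x)-|x-T(x)|^2,$$
so $T(x)=x$, and the set of maximizers receives no more than its own volume. In both cases, therefore, $T$ sends $dx$ to $dy-\sigma$, with $\sigma\ge0$ carried by the minimizers of $q$.

For a convex function $\Phi$, the absolutely continuous part of the measure $S\mapsto\operatorname{vol}\partial\Phi(S)$ has density $\det\nabla^2\Phi$, where the Hessian is taken in the sense of Alexandrov [McC97]. It follows that $\det\nabla^2\Phi\ge1$ almost everywhere. Likewise $\det\nabla^2\Psi=1$ almost everywhere off the minimizers of $q$, while $\nabla^2q\ge0$ almost everywhere on them.

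By the arithmetic-geometric mean inequality, both Hessians have trace at least $d$. The singular parts of $\Delta\Phi$ and $\Delta\Psi$ are nonnegative. Hence $\Delta u\le0\le\Delta q$, and $q-u$ is subharmonic.

Finally, $q(T(x))\le u(x)$, and $q\le0$ on the support of $\sigma$. For large $r$, (11) now gives
$$\frac12\le\int\chi_r\,(q-u)\le\int\big(\chi_r(T(x))-\chi_r(x)\big)u(x)\,dx\le\frac{C\log r}{r}.$$
This is a contradiction, and (b) follows. □

We return to random data. For bounded $\varphi$ and $|t|<1/\|\varphi\|_\infty$,
$$\mathbf E\exp\Big(t\int\varphi\,(d\nu-dx)\Big)=\exp\int\frac{t^2\varphi^2}{1-t\varphi}\,dx.\tag{12}$$
Thus $\int\varphi\,(d\nu-dx)$ has variance $2\|\varphi\|_2^2$, and exponential tails on the scale $\|\varphi\|_2+\|\varphi\|_\infty$. We will combine this with the standard bounds
$$|\nabla^k(G*\chi)(x)|\le C_k(1+|x|)^{2-d-k},\qquad k\ge1,\tag{13}$$
where $|x|$ is the distance to the origin on $\mathbb T$.

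**PROPOSITION 3.** *Under (1), the following hold with overwhelming probability. Every cell lies within distance $\ell$ of its object, $\delta^*=(1+o(1))\delta$, and*
$$\sup|\lambda\theta u-V_{\delta^*}[\theta g]|\le\ell,\qquad \sup|u|+\max_j|p_j|\le\ell\,\delta\xi^2.$$

*Proof.* Apply (12) and (13) on a net of polynomially small spacing. For any given $1\le r\le L/4$, with overwhelming probability we have $|\rho-1|\le\ell n^{-1/2}$ and, everywhere on $\mathbb T$,
$$|\nabla g|\le\ell,\qquad|\Delta g*\chi_r|\le\ell r^{-d/2},\qquad|g-g*\chi_r|\le\ell\max\{r^{2-d/2},1\}.$$
Proposition 2 gives all the assertions except the last.

Since $\xi^{-d/2}\le\delta$, we may take $r=\xi(\log n)^C$ so that $|\Delta g*\chi_r|\le\delta$. Then $\theta(g-g*\chi_r)+\sup|g-g*\chi_r|$ is a competitor for $V_{\delta^*}[\theta g]$. The last assertion follows because $\max\{\xi^{2-d/2},1\}=\delta\xi^2$. □

## 4. Prices for asymmetric and multiassignment problems

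For $d=2,3$, let $G_0$ be the fundamental solution of $\Delta$ on $\mathbb R^d$, and let $W$ be white noise. Define the continuous Gaussian field
$$B(x)=2\sqrt2\int\big[G_0(x-y)-G_0(-y)-x\cdot\nabla(G_0*\chi)(-y)\big]\,W(dy),$$
and put $c_d=\mathbf E\,V_1[B](0)$. Our first main result is the following.

**PROPOSITION 4.** *Assume (1), and consider either problem.*

(a) *If $d=2,3$, then $\theta\,\mathbf Eu(0)\sim c_d\,\delta^{1-4/d}$, where $c_2=1/\pi$ and $0<c_3<\infty$.*

(b) *If $d\ge4$, then $|\mathbf Eu(0)|\le(\log1/\delta)^C$.*

(c) *If $d=2,3$ and $L\le\xi^K$ for some fixed $K$, then $\theta u(\xi\,\cdot)/(\delta\xi^2)$ converges in law to $V_1[B]$, in the topology of locally uniform convergence.*

The proof occupies the next three subsections.

### 4.1. Tori of polynomial size

Let $d=2,3$. For $1\le s\le L$, put
$$g_s(x)=s^{d/2-2}\big[g(sx)-g(0)-s\,x\cdot\nabla(g*\chi_s)(0)\big].$$
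For $|h|\le1$, the increment $g_s(x+h)-g_s(x)$ is the integral of a kernel against $d\nu-dx$. By (13), the $L^2$ and supremum norms of this kernel are at most $C|h|^{1/2}\log(2+|x|)$. By (12), every $L^k$ norm of the increment obeys the same bound, with a constant depending on $k$.

Apply Kolmogorov's continuity criterion on each unit cube and sum over the cubes. We find that the family $(g_s)$ is tight for $\|\cdot\|_*$, and that
$$\sup_x\frac{|g_s(x)|}{1+|x|^{3/2}}\quad\text{has moments of all orders, bounded uniformly in }s\text{ and }L.\tag{14}$$

Suppose that $s\to\infty$ and $L/s\to\infty$. After the change of scale, the kernel of $g_s(x)$ converges in $L^2$ to twice the bracket defining $B(x)$. Its supremum before the change of scale tends to zero. By (12), the finite-dimensional distributions converge, so $\pm g_s$ converges in law to $B$.

Take $s=\xi$, for which $\delta\xi^2=\xi^{2-d/2}$. The continuity of $V$, together with (6) and (14), yields
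$$\frac{V_\delta[\theta g](\xi\,\cdot)}{\delta\xi^2}\Rightarrow V_1[B],\qquad\frac{\mathbf EV_\delta[\theta g](0)}{\delta\xi^2}\to c_d,\tag{15}$$
whenever $\xi\to\infty$ and $L/\xi\to\infty$. The same holds with $(1+o(1))\delta$ as the subscript of $V$. Moreover, all moments of $V_\delta[\theta g](0)/(\delta\xi^2)$ are bounded uniformly for $1\le\xi\le L$. In particular, $c_d$ is finite.

The mean value inequality for the superharmonic function $V_1[B]-B-|x|^2/d$ gives
$$V_1[B](0)\ge B(0)-(B*\chi)(0)-1.$$
The right side is a nondegenerate Gaussian variable, so $c_d>0$.

If $L\le\xi^K$, the error $\ell$ in Proposition 3 is $o(\delta\xi^2)$. This proves (c). It also proves (a) for such tori, apart from the value of $c_2$. For $d\ge4$ and $L\le\xi^K$, part (b) is immediate from Proposition 3.

### 4.2. The planar constant

Let $d=2$, and regard $\delta\ge0$ as a free parameter. Put
$$e(\delta)=\max_{v\ge0}\ \frac1n\int_{\mathbb T}\Big(\frac12\nabla v\cdot\nabla g-\frac14|\nabla v|^2-\delta v\Big).$$
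This is the variational form of the obstacle problem, and for $\delta>0$ its maximizer is $V_\delta[g]$. The function $e$ is convex and continuous, with derivative $-n^{-1}\int V_\delta[g]$. By stationarity,
$$\int_0^1\mathbf EV_\delta[g](0)\,d\delta=\mathbf Ee(0)-\mathbf Ee(1).\tag{16}$$

We have $0\le e(1)\le(2n)^{-1}\int V_1[g]\,|\Delta g|$, whose expectation is $O(1)$ by the moment bounds above. For $\delta=0$, the function $g-\min g$ is a maximizer. Hence
$$\mathbf Ee(0)=\frac14\mathbf E|\nabla g(0)|^2=\frac2n\sum_{0\ne k\in(2\pi/L)\mathbb Z^2}\frac{|\hat\chi(k)|^2}{|k|^2}=\frac1\pi\log L+O(1).$$

Now consider the left side of (16). Since $V_\delta[g]\le\max g-\min g$, whose mean is $O(L)$ by the estimates for $s=L$, the interval $\delta\le1/L$ contributes $O(1)$. On $[1/L,1]$, the quantity $\delta\,\mathbf EV_\delta[g](0)$ is bounded. By (15) it tends to $c_2$ when $\delta\to0$ and $\delta L\to\infty$. The left side is therefore $(c_2+o(1))\log L$, and $c_2=1/\pi$.

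### 4.3. Arbitrarily large tori

It remains to prove (a) and (b) when $L>2\delta^{-100}$. Let $J_L(\lambda)$ be the maximum of (5) over admissible $p$, divided by $n$. This is a convex function of $\lambda$ with subgradient $n^{-1}\int u$. By (3) and weak duality, it is also the least cost per unit volume of transporting $\lambda\,dx$ to the objects, when object $j$ must receive at most ($\theta=1$) or at least ($\theta=-1$) the mass $\alpha_j$. We omit the negligible events of infeasibility from expectations.

Divide $\mathbb T$ dyadically into blocks of side $b\in[\delta^{-100},2\delta^{-100}]$. In this subsection, $\ell$ denotes a power of $\log b$. We claim that
$$|\mathbf EJ_L(\lambda')-\mathbf EJ_b(\lambda')|\le\ell\delta^2\qquad\text{for }\ \theta(1-\lambda')\in[\delta/2,2\delta].\tag{17}$$

To see that this suffices, bound $\mathbf Eu(0)$ above and below by difference quotients of $\mathbf EJ_L$ with step $t\delta$, where $t>0$ is small and fixed. By (17), these differ by $o(1)$ from the quotients of $\mathbf EJ_b$. The latter lie between the expected marginal costs for side $b$ at the intensities $\lambda\pm t\delta$. Apply §4.1, and for (a) let $t\to0$.

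To prove (17), regard each block as a torus and solve its problem. Call the block *good* if it satisfies Proposition 3 and has $\nu$-mass at most $\ell$ in each unit cube. The blocks are independent, and each is bad with probability $O(b^{-k})$ for every $k$. In a good block, $|u|$ and $|p_j|$ are at most $H=\ell/\delta$.

For the lower bound on $J_L$, use the block prices in good blocks and zero prices in bad ones. The resulting $u_p$ is at least $-H$ everywhere. In a good block, farther than $\sqrt{2H}$ from its boundary, it is at least the block's own function $u$. Substituting in (5), we get
$$\mathbf EJ_L\ge\mathbf EJ_b-CH^{3/2}/b .$$

For the upper bound, take the block transport plans. Discard all mass that wraps around a block, and everything in bad blocks. Put $\kappa=\delta^3$ and create a reserve as follows.

- If $\theta=1$, multiply the remaining plan by $1-\kappa$. The reserve is the capacity $\kappa\nu$. Let $\mu$ be the unassigned part of the supply $(1-\kappa)\lambda'dx$.
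- If $\theta=-1$, add the reserve supply $\kappa\,dx$. Let $\mu$ be the unmet part of $\nu$.

In a good block, $\mu$ lies within distance $\ell$ of the boundary and has mass at most $\ell$ in each unit cube. Its mean density is at most $\ell/b$.

Match $\mu$ with the reserve inside dyadic cubes, proceeding upward from cubes of side about one. Let $X_s$ be the expected unmatched mass per unit volume after the cubes of side $s$ have been treated. The expected cost per unit volume is at most $\ell/b+C\sum_ss^2X_s$. There are three ranges of $s$.

1. For $s\le b^{1/4}$, we have $X_s\le\ell/b$.
2. For $b^{1/4}<s\le b^2$, good blocks contribute $o(\kappa s^d)$ to the $\mu$-mass of a cube. Mass remains only if the cube meets a bad block or has $\nu$-mass below $s^d/2$. Hence $X_s=O(b^{-k})$ for every $k$.
3. For $s>b^2$, the excess of $\mu$ over the reserve is a sum of independent block variables, each with mean at most $-\kappa b^d/2$ and $L^k$ norm $O(b^d)$. The moment inequality for independent sums gives $X_s\le C_k\big(\kappa^{-1}(b/s)^{d/2}\big)^k\le C_ks^{-k/4}$.

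The probability that mass remains at the top level obeys the same estimates, and on that event we use $J_L=O(L^2)$. If $\theta=-1$, we finally send all unused supply to the nearest object. This costs $O(\kappa+\sqrt{\ell/b})$ per unit volume, by the Cauchy–Schwarz inequality.

The total additional cost is $O(\delta^2)$, and the intensity has been changed by at most $\kappa$. Since the slope of $\mathbf EJ_b$ is at most $\ell/\delta$ in absolute value, (17) follows. This completes the proof of Proposition 4. □

## 5. The range of reassignment

Fix the prices, and lift the walk of Proposition 1 to the periodic copies of the objects. Denote its position by $Y$, and its position on reaching a root by $Y_{\rm end}$. Define $h$ by
$$(\mathcal Lh)_j=-\omega_j\ \text{ at nonroots},\qquad h_j=0\ \text{ at roots},$$
and write $h(x)=h_j$ for $x\in\Omega_j$. The next result relates the distance traveled by the walk to the response of the prices to a change in intensity.

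**PROPOSITION 5.** (a) *For either problem, $Y$ is a martingale. If it starts at the object whose cell contains $x$, then*
$$\mathbf E\big[\,|Y_{\rm end}-x|^2\ \big|\ \text{objects, prices}\,\big]=u(x)+2d\,h(x).\tag{18}$$

(b) *For multiassignment, let $\tilde u$ correspond to an admissible solution of (3) with the same $\alpha_j$ and another intensity $\tilde\lambda$, larger or smaller than $\lambda$. Then*
$$\tilde u(x)-u(x)\le2d\,\big(1-(\lambda/\tilde\lambda)^{1/d}\big)\,h(x).\tag{19}$$

*Proof.* (a) The vector $y_k-y_j$ is normal to the common facet. Thus $\sum_kc_{jk}(y_k-y_j)$ is the integral of the outer normal over $\partial\Omega_j$, which is zero. (This is well known for orthogonal tilings; see [BoG24].)

On the facet we have $p_k-p_j=2(x-y_j)\cdot(y_k-y_j)-|y_k-y_j|^2$. Divide by $|y_k-y_j|$, integrate over the facet, and sum over $k$. The divergence theorem gives
$$(\mathcal Lp)_j=2d\,\omega_j-m_j,\qquad m_j:=\sum_kc_{jk}|y_k-y_j|^2 .$$
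Hence $Q=p+2dh$ vanishes at the roots and satisfies $\mathcal LQ=-m$ elsewhere. So $Q_j$ is the expected sum of the squared steps of the walk from $j$, which equals the mean of $|Y_{\rm end}-y_j|^2$. Adding $|x-y_j|^2$ yields (18).

(b) The set of pairs $(x,p)$ with $x\in\Omega_j(p)$ is convex. By the Brunn–Minkowski inequality, $\omega_j(p)^{1/d}$ is concave on the set where the cell is nonempty.

Let $\tilde p$ be the prices for $\tilde\lambda$, and put $a=(\lambda/\tilde\lambda)^{1/d}$. If $j$ is a nonroot for $p$, then (3) gives
$$\omega_j(\tilde p)^{1/d}\ge(\alpha_j/\tilde\lambda)^{1/d}=a\,\omega_j(p)^{1/d}.$$
By concavity and (2), $\mathcal L(\tilde p-p)_j\ge2d(a-1)\omega_j(p)$.

The function $\tilde p-p+2d(a-1)h$ therefore has $\mathcal L\ge0$ at the nonroots. At the roots it equals $\tilde p\le0$. By the maximum principle it is nonpositive everywhere. Since $\tilde u(x)-u(x)\le\tilde p_j-p_j$ on $\Omega_j(p)$, we obtain (19). □

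### 5.1. Multiassignment problems

Our second main result is the following.

**PROPOSITION 6.** *Assume (1), and consider the multiassignment problem.*

(a) *With overwhelming probability, every chain has diameter at most $\xi(\log n)^C$.*

(b) *If $d=2,3$, then $\mathbf ER(0)^2\sim(4-d)\,c_d\,\delta^{-4/d}$.*

(c) *If $d\ge4$, then $\delta^{-1}(\log n)^{-C}\le\mathbf ER(0)^2\le\delta^{-1}(\log1/\delta)^C$.*

*Proof.* (a) Apply (19) with $\tilde\lambda=1+\delta/2$, and Proposition 3 at both intensities. With overwhelming probability, $Q^*:=\max_jQ_j\le\ell\xi^2$ and every cell lies within distance $\ell$ of its object. In particular, all steps of the walk have length at most $\ell$. We restrict the expectations below to this event.

By Doob's inequality, the walk from any object reaches distance $2\sqrt{Q^*}$ with probability at most $1/4$. By the strong Markov property, it reaches distance $k(2\sqrt{Q^*}+\ell)$ with probability at most $4^{-k}$. Take $k=\lceil\log^2n\rceil$ and sum over the starting objects. Since a loop erasure is contained in the range of the walk, (a) follows.

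(b) We have $\ell\xi=o(L)$. The tail bound just proved therefore lets us replace distance in $\mathbb R^d$ by distance on $\mathbb T$ in (18). This gives
$$\mathbf ER(0)^2=\mathbf Eu(0)+2d\,\mathbf Eh(0)+o(1).\tag{20}$$

Fix a small $t>0$, and take expectations in (19) with $\tilde\lambda=\lambda\pm t\delta$. By Proposition 4(a),
$$c_d\,\frac{1-(1+t)^{1-4/d}}{t}-o(1)\ \le\ 2\delta^{4/d}\,\mathbf Eh(0)\ \le\ c_d\,\frac{(1-t)^{1-4/d}-1}{t}+o(1).$$
As $t\to0$, both quotients tend to $4/d-1$. Since $\mathbf Eu(0)=O(\delta^{1-4/d})$, (20) proves (b).

(c) The upper bound follows from (20), from (19) with $\tilde\lambda=1+\delta/2$, and from Proposition 4(b).

For the lower bound, $R(0)$ is at least the distance to the nearest object, so we may assume that $1/\delta$ exceeds a large power of $\log n$. Let $S$ be the positive part of the number of persons minus the number of objects. Then $\mathbf ES\le C\delta n$. At most $S$ objects have several persons, and at most $2S$ persons share an object. We draw two consequences.

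First, a person added to a root cell shares its object. By the Mecke formula for the persons, the expected total volume of the root cells is at most $C\delta n$.

Second, suppose that the chain of a nonroot $j$ ends at $k$. Deleting object $j$ and shifting persons along the chain gives the optimal assignment of the remaining instance, in which $k$ has several persons. By the Mecke formula for the objects,
$$\mathbf E\,\#\{\text{nonroots whose chain ends within distance }r\}\le Cr^d\delta n.\tag{21}$$

Run the walk in continuous time with rates $c_{jk}/\mu_j$, where $\mu_j=m_j+\omega_j$, and let $\tau$ be the time at which it reaches a root. Each cell is convex with diameter at most $\ell$, so $\mu_j\le\ell$. The mean of $\tau$ from $j$ is
$$Q_j+h_j\le(2d+1)h_j .$$

The walk is a martingale with jumps at most $\ell$ and predictable quadratic variation at most one on $[0,1]$. By the Bernstein inequality for martingales, it stays within distance $\ell$ of its start during this interval, with overwhelming probability. Hence (21) shows that
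$$X:=\sum_{j\text{ nonroot}}\mu_j\Pr\nolimits_j\{\tau\le1\}$$
has expectation at most $\ell\delta n$.

By reversibility, the measure $\mu$ on the nonroots can only decrease under the killed walk. Thus $\sum_{j\text{ nonroot}}\mu_j\Pr_j\{\tau\le N\}\le NX$ for every positive integer $N$. Since $\omega_j\le\mu_j$,
$$(2d+1)\sum_j\omega_jh_j\ \ge\ N\Big(\sum_{j\text{ nonroot}}\omega_j-NX\Big).$$
Take expectations, with $N$ of order $1/(\ell\delta)$ chosen so that $N\,\mathbf EX\le n/4$. We obtain $\mathbf Eh(0)\ge1/(\ell\delta)$. The lower bound follows from (20) and Proposition 4(b). □

### 5.2. Asymmetric assignment problems

Inequality (19) uses the direction of the multiassignment constraints. For the asymmetric problem we prove a weaker statement, with the same exponent.

**PROPOSITION 7.** *Assume (1), let $d=2,3$, and consider the asymmetric problem. The average of $\mathbf ER(0)^2$ over imbalances in $[\delta,2\delta]$ is $O(\delta^{-4/d})$. If $L\le\xi^K$ for some fixed $K$, then $\liminf\delta^{4/d}\,\mathbf ER(0)^2>0$.*

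*Proof.* Fix the $\alpha_j$, on the overwhelming event that the intensity $1-\delta$ is feasible. The prices are nondecreasing in $\lambda$. Otherwise, consider the objects whose prices fall when $\lambda$ is increased. They were full, and the union of their cells does not shrink, so they would exceed their total capacity.

Hence $p$ is differentiable at almost every $\lambda$. At such a point $p_j'=0$ at the roots, because $p_j\ge0$. At the nonroots, (2) and (3) give $\omega_j+(\lambda/2)(\mathcal Lp')_j=0$. Thus $p'=2h/\lambda$, and the nondecreasing function $\int u$ has derivative $(2/\lambda)\int h$.

It follows that the integral of $\mathbf Eh(0)$ over $\lambda\in[1-2\delta,1-\delta]$ is at most the value of $\mathbf Eu(0)$ at $\lambda=1-\delta$. Since $R(x)\le|Y_{\rm end}-x|$, the upper bound follows from (18) and Proposition 4(a).

For the lower bound, note that $u$ vanishes at every root. The field $V_1[B]$ is continuous and $c_d>0$. Hence, for some $t>0$, it exceeds $t$ throughout the closed ball of radius $t$ about the origin with positive probability. By Proposition 4(c), the probability that no root lies within distance $t\xi$ of the origin stays bounded away from zero. Every chain ends at a root, and the result follows. □
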